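# Underspecification in the Random Feature Model: A Short Proof by Deleting One Neuron and One Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Two random feature predictors trained on the same data have the same limiting risk, yet a small shift of the inputs can harm one much more than the other. D'Amour et al. (2020) quantified this with exact asymptotic formulas. Their derivation rests on the random matrix analysis of Mei and Montanari and on a Gaussian replacement that is only sketched. We give a short, complete proof that uses neither. One estimate for a single feature vector, applied once to a deleted neuron and once to a deleted sample, yields a scalar equation from which all the formulas follow. The proof covers every positive ridge penalty, noisy labels, and the minimum-norm estimator itself.

## 1 Introduction

Held-out accuracy does not determine how a trained model behaves when its inputs change. Two runs of one pipeline can tie on the test set and differ in deployment. D'Amour et al. (2020) call this *underspecification* and document it in several applications.

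Their paper has one mathematical result, given in its Section 3.2 and Appendix E, though not displayed as a theorem. It concerns a two-layer network with a random, untrained first layer, and it has three parts. Independent first layers give the same limiting risk. The two predictors nevertheless stay an explicit distance apart. A mean shift aimed at one of them raises the two risks by different, explicit amounts.

We make two claims. The first is that this result has an elementary proof. The feature matrix has independent columns given the inputs, and independent rows given the weights. Deleting one column and deleting one row give a closed system for four scalars. The row deletion also expresses the risk through the training error, which is a derivative in the ridge penalty. We need no Gaussian equivalence, block linearization or complex analysis, and we do not quote the Marchenko–Pastur law.

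The second claim is that the shorter proof loses nothing. The original formulas comparing two predictors assume noiseless labels and remove the penalty after the dimension has gone to infinity. We obtain them with noise, at every positive penalty, and at penalty exactly zero.

**Organization.** Section 2 gives definitions, earlier work and tools. Section 3 states the theorem. Section 4 proves two preliminary lemmas. Sections 5–7 treat risk, sensitivity and distribution shift, and Section 8 treats zero penalty. Section 9 is a discussion. The appendix matches our formulas with the original ones.

## 2 Preliminaries and Related Work

### 2.1 General Definitions

The inputs $x_1,\dots,x_n$ are independent and uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$, and form the rows of $X$. The labels are $y_i=\langle\beta,x_i\rangle+\varepsilon_i$, with independent noise $\varepsilon_i\sim\mathsf N(0,s^2)$, $s\ge0$, and $\|\beta\|\to r>0$. The matrix $W$ has $N$ independent rows $w_j$, uniform on the unit sphere. Throughout, $d\to\infty$, $N/d\to\psi_1$ and $n/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.

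The predictor is $f_W(x)=\langle\theta,\sigma(Wx)\rangle$, where $\theta$ minimizes

$$\frac1n\sum_{i=1}^n\big(y_i-\langle\theta,\sigma(Wx_i)\rangle\big)^2+\frac{N\lambda}{d}\|\theta\|^2 .$$

At $\lambda=0$ we take the minimizer of least norm. Primes mark a second predictor, trained on the same data with an independent copy $W'$ of $W$. For a fresh input $x$, the risk under a mean shift $x_0$ and the sensitivity are

$$R(W,x_0)=\mathbb E_x\big(\langle\beta,x+x_0\rangle-f_W(x+x_0)\big)^2,\qquad S=\mathbb E_x\big(f_W(x)-f_{W'}(x)\big)^2 .$$

With $G\sim\mathsf N(0,1)$, assume $\mathbb E\sigma(G)^2<\infty$, and set

$$\mu_0=\mathbb E\sigma(G),\qquad \mu_1=\mathbb E\,G\sigma(G),\qquad \mu_*^2=\mathbb E\sigma(G)^2-\mu_0^2-\mu_1^2,\qquad \zeta=\mu_1/\mu_* .$$

We assume $\mu_1\ne0$ and $\mu_*>0$, as the original formulas require. For the shift and for $\lambda=0$ we also use the following condition.

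**(G)** $\sigma$ is locally absolutely continuous, and $|\sigma(g)|,|\sigma'(g)|\le Ce^{C|g|}$.

This is the standing hypothesis of Mei and Montanari (2019), to whom D'Amour et al. refer for formal statements. ReLU satisfies all these assumptions.

### 2.2 Earlier Derivations

Mei and Montanari (2019) compute the risk by differentiating the log-determinant of a five-parameter block matrix. D'Amour et al. import these asymptotics. To compare two predictors, they then substitute Gaussian features and appeal to Ledoit and Péché (2011). For Gaussian inputs, Adlam and Pennington (2020) and Lee et al. (2023) compute the variance due to the first layer and the disagreement between predictors. They use Gaussian equivalence and linear pencils, and Lee et al. shift the covariance rather than the mean. Loureiro et al. (2022) treat ensembles under convex losses. General deterministic equivalents for the test error are developed by Latourelle-Vigeant and Paquette (2023) and Defilippis et al. (2024), and for linear features by Bach (2024).

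Our ingredients have precedents.

- Deleting a neuron and using concentration of quadratic forms is the method of Louart et al. (2018).
- Averaging over the direction of $\beta$ and expanding in spherical harmonics follow Mei and Montanari.
- Reading the risk from the training error is generalized cross-validation (Golub et al., 1979; Hastie et al., 2019).
- Jacot et al. (2020) show, for Gaussian features, that the average predictor is a ridge estimator with a larger penalty.
- Rocks and Mehta (2020) reach scalar equations for this type of model by the heuristic cavity method.
- Section 8 uses the negative second moment identity of Tao and Vu (2010).

Our contribution is to combine these so that the two deletions close the problem directly for the nonlinear features.

### 2.3 Notation and Standard Tools

We write $\tau(M)=d^{-1}\operatorname{tr}M$ and $|M|^2=\tau(M^\top M)$, while $\|M\|$ is the operator norm. Constants $C$ do not depend on $d$. A random scalar, vector or matrix is *tame* if every moment of its norm is bounded in $d$.

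We write $U\approx V$ for scalars with $\mathbb E|U-V|\to0$. For tame scalars this is equivalent to $U-V\to0$ in probability, so such relations can be multiplied. If only $V$ is tame, $U\approx V$ can still be multiplied by a relation between uniformly bounded scalars.

We use five textbook facts. Here $u$ is uniform on the unit sphere of $\mathbb R^d$.

**(F1)** For Lipschitz $F$, $\operatorname{Var}F(u)\le\mathbb E\|\nabla F(u)\|^2/(d-1)$. This Poincaré inequality also holds for $\mathsf N(0,I/d)$, and it tensorizes. If $F$ is $L$-Lipschitz, then $\mathbb P(|F-\mathbb EF|>\delta)\le2e^{-d\delta^2/(CL^2)}$ (Ledoux, 2001).

**(F2)** A matrix whose rows are $O(d)$ independent copies of $u$ is tame (Vershynin, 2018, Theorems 3.4.6 and 4.6.1).

**(F3)** An integral operator on the sphere whose square-integrable kernel depends only on the inner product acts as a scalar on the spherical harmonics of each degree. In every degree at least two, these have dimension at least $(d-1)(d+2)/2$ (Atkinson and Han, 2012, Chapter 2).

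**(F4)** The variable $G_d=\sqrt d\,u_1$ has density $p_d(g)\propto(1-g^2/d)_+^{(d-3)/2}$, which converges pointwise to the standard normal density. For $d\ge6$, $p_d(g)\le Ce^{-g^2/2}$ and $|p_d'(g)|\le C|g|e^{-g^2/2}$.

**(F5)** If random differentiable convex functions on an open interval converge pointwise in probability to a differentiable function, so do their derivatives. (Bound each derivative between two difference quotients.)

## 3 Underspecification in the Random Feature Model

Put $t=\psi_1\psi_2\lambda/\mu_*^2$. For $c\ge0$ define

$$H=\frac{\zeta^2c}{1+\zeta^2c},\qquad \alpha_1=\psi_1-c-H,\qquad \alpha_2=\psi_2-c-H,$$

and fix $c$ by

$$\alpha_1\alpha_2=tc,\qquad \alpha_1,\alpha_2\ge0. \tag{1}$$

On the interval of $c$ where both factors are nonnegative, their product decreases strictly from $\psi_1\psi_2$ to $0$. So (1) has a unique solution $c>0$. It is continuous in $t\ge0$, and smooth and strictly decreasing for $t>0$. Set

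$$J=c+H(1-H),\qquad \Gamma=\alpha_1\alpha_2+(\alpha_1+\alpha_2)J .$$

Then $\psi_2-H^2=\alpha_2+J>0$. Also $\Gamma>0$ unless $t=0$ and $\psi_1=\psi_2$. Define

$$\begin{aligned}
\mathsf R&=\frac{\psi_2}{\Gamma}\Big[r^2(1-H)\big(J+\alpha_1(1-H)\big)+s^2(J+\alpha_1)\Big]-s^2,\\
\Theta&=\frac c\Gamma\Big[r^2(1-H)(J+\alpha_2H)+s^2J\Big],\\
T_0&=\mathsf R-\Theta-r^2(1-H)^2,\qquad\qquad T_1=\frac{H^2}{\psi_2-H^2}\Big[r^2(1-H)^2+s^2\Big].
\end{aligned}$$

Let $\Pi$ be the projection orthogonal to $\beta$, and fix $\Delta>0$. The shift aimed at $f_W$ is

$$x_*=-\Delta\,\frac{\Pi W^\top\theta}{\|\Pi W^\top\theta\|},$$

with $x_*=0$ if the denominator vanishes.

**Theorem 1.** *For $\lambda>0$, the following limits hold in $L^1$.*

*(a) Risk: $R(W,0)\to\mathsf R$.*

*(b) Sensitivity: $S\to2(\Theta+T_0-T_1)$.*

*(c) Distribution shift: under (G),*

$$R(W,x_*)\to\mathsf R+\Delta^2T_0,\qquad R(W',x_*)\to\mathsf R+\Delta^2\,\frac{T_1^2}{T_0},\qquad\text{where }0<T_1<T_0 .$$

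*For $\lambda=0$, $\psi_1\ne\psi_2$ and $\sigma$ satisfying (G), all these limits hold in probability.*

If $\psi_1\neq\psi_2$, the limits are continuous at $\lambda=0$. The theorem therefore includes the iterated limits of expectations, $d\to\infty$ and then $\lambda\to0$, computed by D'Amour et al.

## 4 Warm-Up: One Feature Vector and One Fitted Model

Dividing $\sigma$ by $\mu_*$ and $\lambda$ by $\mu_*^2$ does not change the predictor. So assume $\mu_*=1$ and $\mu_1=\zeta$. Until Section 8, $\lambda>0$.

### 4.1 One Feature Vector

Write $\sigma(g)=\bar\mu_0+\bar\mu_1g+\sigma_\perp(g)$, with $\sigma_\perp$ orthogonal to $1$ and $g$ under the law of $G_d$. Put $\bar\mu_*^2=\mathbb E\sigma_\perp(G_d)^2$. By (F4), $(\bar\mu_0,\bar\mu_1,\bar\mu_*)\to(\mu_0,\zeta,1)$.

**Lemma 2.** *Let $u$ and the $O(d)$ rows of $U$ be independent and uniform on the unit sphere. Put $z=d^{-1/2}\big(\sigma(\sqrt d\,Uu)-\bar\mu_0\mathbf 1\big)$ and $\xi=(u,z)$.*

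*(i) There is a matrix $\Xi_U$ with $\mathbb E\|\Xi_U\|_F^2\le C\bar\mu_*^4$ such that*

$$d\,\mathbb E_u\,zu^\top=\bar\mu_1U,\qquad d\,\mathbb E_u\,zz^\top=\bar\mu_1^2UU^\top+\bar\mu_*^2I+\Xi_U .$$

*(ii) If $F$ is tame and $(F,U)$ is independent of $u$, then*

$$\xi^\top F\xi\approx\tau(F\Sigma_U),\qquad \Sigma_U=\begin{pmatrix}I&\zeta U^\top\\ \zeta U&\zeta^2UU^\top+I\end{pmatrix}.$$

*Proof.* (i) For a unit vector $w$ we have $\mathbb E[u\mid\langle w,u\rangle]=\langle w,u\rangle w$. Hence $\sigma_\perp(\sqrt d\langle w,u\rangle)$ is orthogonal to all affine functions of $u$. This gives both identities, where $\Xi_U$ has zero diagonal and its other entries are the values of

$$k(w,\tilde w)=\mathbb E_u\,\sigma_\perp(\sqrt d\langle w,u\rangle)\,\sigma_\perp(\sqrt d\langle\tilde w,u\rangle)$$

at pairs of distinct rows of $U$.

The operator with kernel $\sigma_\perp(\sqrt d\langle w,u\rangle)$ has Hilbert–Schmidt norm $\bar\mu_*$ and annihilates degrees zero and one. By (F3), each nonzero eigenvalue has multiplicity at least $d^2/2$, so its square is at most $2\bar\mu_*^2/d^2$. The square of this operator has kernel $k$. Therefore $\mathbb Ek^2$, the sum of the fourth powers of the eigenvalues, is at most $2\bar\mu_*^4/d^2$. Now sum over the $O(d^2)$ entries.

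(ii) By (i), $\mathbb E_u\,\xi^\top F\xi\approx\tau(F\Sigma_U)$, since $\Xi_U$ contributes at most $Cd^{-1/2}\|F\|\,\|\Xi_U\|_F$.

To bound the fluctuation, choose a bounded Lipschitz $\sigma_\delta$ with $\mathbb E(\sigma-\sigma_\delta)(G)^2\le\delta^2$. Let $\xi_\delta$ be $\xi$ with $\sigma$ replaced by $\sigma_\delta$. By (F4), $\mathbb E_u\|\xi\|^2\le C$ and $\mathbb E_u\|\xi-\xi_\delta\|^2\le C\delta^2$. So the replacement changes the quadratic form by at most $C\delta$ in $L^1$. The map $u\mapsto\xi_\delta$ is bounded by $C_\delta$ and is $C_\delta(1+\|U\|)$-Lipschitz. By (F1),

$$\operatorname{Var}_u(\xi_\delta^\top F\xi_\delta)\le C_\delta\|F\|^2(1+\|U\|)^2/d .$$

Let $d\to\infty$, then $\delta\to0$. ∎

### 4.2 From Predictors to Traces

Let $A=X/\sqrt d$, with rows $a_i$, and define

$$Z=\frac{\sigma(XW^\top)}{\sqrt d},\qquad Q=(ZZ^\top+tI)^{-1},\qquad P=Z^\top Q,\qquad B=\zeta W^\top P,\qquad v=\frac y{\sqrt d}.$$

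Then $\theta=Pv$, and we put $b=\zeta W^\top\theta=Bv$. Strictly, $t$ here is $Nn\lambda/d^2$. Replacing it by its limit changes $Q$ and $P$ by $o(1)$ in norm, so we do not distinguish the two.

We have $\|Q\|\le1/t$, $\|P\|\le1/(2\sqrt t)$ and $\|ZP\|\le1$. By (F2), $A,W,B,\theta$ and $b$ are tame.

By rotation invariance, the laws of the quantities in Theorem 1 do not depend on the direction of $\beta$. We take that direction uniform and independent of everything else. Let $\omega=(\beta,\varepsilon/\sqrt d)$, so that $v=[A,\ I]\,\omega$ and $\mathbb E\,\omega\omega^\top\preceq CI/d$. For matrices $M,F$ independent of $\omega$, this bound and (F1) give

$$\mathbb E_\omega\|Mv\|^2\le\frac Cd(1+\|A\|^2)\|M\|_F^2,\qquad \operatorname{Var}_\omega(\omega^\top F\omega)\le\frac C{d^2}\|F\|_F^2. \tag{2}$$

The second inequality lets us replace tame quadratic forms in $\omega$ by their means. With $V=r^2AA^\top+s^2I$,

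$$\begin{aligned}
\|\theta\|^2&\approx r^2|PA|^2+s^2|P|^2,&\qquad \langle\beta,b\rangle&\approx r^2\tau(BA),\\
\|\beta-b\|^2&\approx r^2|I-BA|^2+s^2|B|^2,&\qquad \langle b,b'\rangle&\approx\tau(B'VB^\top).
\end{aligned} \tag{3}$$

Let $\Xi$ denote any $N\times N$ block of $\Xi_U$, where $U$ stacks $W$ and $W'$.

**Lemma 3.** *The variables $\|\theta\|_\infty$, $\|\Xi\theta\|$ and $\bar\mu_0\langle\mathbf 1,\theta\rangle$ tend to zero in $L^2$. Moreover,*

$$R(W,0)\approx\|\beta-b\|^2+\|\theta\|^2,\qquad S\approx\|b-b'\|^2+\|\theta\|^2+\|\theta'\|^2. \tag{4}$$

*Proof.* Each $\theta_j^2$ is a quadratic form in $\omega$ whose matrix has rank one and norm at most $C(1+\|A\|^2)$. So (2) gives $\mathbb E\sum_j\theta_j^4=O(1/d)$. Taking $M=\Xi P$ in (2) gives $\mathbb E\|\Xi\theta\|^2=O(1/d)$.

Next put $\phi=(\sqrt d/n)Z^\top\mathbf 1-\bar\mu_0\mathbf 1$, so that

$$\bar\mu_0\langle\mathbf 1,\theta\rangle=\frac{\sqrt d}{n}\mathbf 1^\top ZPv-\phi^\top Pv. \tag{5}$$

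Lemma 2(i) with $U=A$ gives $\mathbb E_W\|\phi\|^2\le C(1+\|A\|^2+\|\Xi_A\|_F)$. By (2), both terms on the right of (5) have second moment $O(1/d)$.

Finally,

$$f_W(x)=\bar\mu_0\langle\mathbf 1,\theta\rangle+\bar\mu_1\langle W^\top\theta,x\rangle+\langle\theta,\sigma_\perp(Wx)\rangle$$

is an orthogonal decomposition in $L^2(x)$. Hence

$$R(W,0)=\bar\mu_0^2\langle\mathbf 1,\theta\rangle^2+\|\beta-\bar\mu_1W^\top\theta\|^2+\bar\mu_*^2\|\theta\|^2+\theta^\top\Xi\theta,$$

which gives the first relation in (4). The same expansion of $f_W-f_{W'}$ gives the second, since the cross term of the nonlinear parts is $\theta'^\top\Xi\theta$. ∎

It remains to compute the traces in (3). We will use the following observation repeatedly.

**Rank-one changes.** A rank-one change of $Z$ alters $Q$, $P$ and $(Z^\top Z+tI)^{-1}$ by matrices of rank at most three, and it preserves the bounds on their norms. The normalized trace of a fixed product of these and other tame matrices therefore changes by $O(1/d)$ in $L^1$.

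In particular, in Sections 5 and 6 we replace $Z$ by $Z-\bar\mu_0\mathbf 1\mathbf 1^\top/\sqrt d$. Denote its columns by $g_j$ and its rows by $z_i$. Lemma 2 applies to $(w_j,g_j)$ with $U=A$, and to $(a_i,z_i)$ with $U=W$. By exchangeability, the $L^1$ errors below do not depend on $j$ or $i$, so they can be averaged.

## 5 Random Feature Model: Risk

Let $K=\zeta^2AA^\top+I$. We track four tame scalars:

$$m=\tau(Q),\qquad p=\tau(A^\top QA),\qquad h=\tau(BA),\qquad \kappa=\frac{\psi_1}{1+\tau(QK)} .$$

### 5.1 Deleting a Neuron

**Lemma 4.** *Let $F$ be tame and of the appropriate shape, with $(F,A)$ independent of $W$. Then*

$$\tau(FQZZ^\top)\approx\kappa\,\tau(FQK),\qquad \tau(FB^\top)\approx\kappa\zeta^2\,\tau(FQA). \tag{6}$$

*Proof.* Let $Q_j$ be $Q$ computed with column $j$ of $Z$ set to zero. The Sherman–Morrison formula gives $Qg_j=Q_jg_j/(1+g_j^\top Q_jg_j)$. Since $ZZ^\top=\sum_jg_jg_j^\top$ and $ZW=\sum_jg_jw_j^\top$, the two left sides equal

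$$\frac1d\sum_j\frac{g_j^\top FQ_jg_j}{1+g_j^\top Q_jg_j}\qquad\text{and}\qquad\frac\zeta d\sum_j\frac{w_j^\top FQ_jg_j}{1+g_j^\top Q_jg_j}.$$

Apply Lemma 2(ii), and then restore the deleted column inside the traces. The numerators become $\tau(FQK)$ and $\zeta\tau(FQA)$. The denominator, which is at least one, becomes $1+\tau(QK)$. ∎

### 5.2 Deleting a Sample

**Lemma 5.** *We have $p\approx m(1-h)$, and*

$$|QA|^2\approx\frac{m^2}{\psi_2}\big(|I-BA|^2+|PA|^2\big),\qquad |Q|^2\approx\frac{m^2}{\psi_2}\big(1+|B|^2+|P|^2\big). \tag{7}$$

*Proof.* Let $Z_i$ be $Z$ with row $i$ set to zero, and let $P_i$ be the corresponding $P$. Column $i$ of $P_i$ vanishes, so $P_i$ and $P_iA$ are independent of $a_i$. Sherman–Morrison and block inversion give

$$tQ_{ii}=\frac1{1+z_i^\top(Z_i^\top Z_i+tI)^{-1}z_i},\qquad Qe_i=Q_{ii}\,(e_i-P_i^\top z_i).$$

By Lemma 2(ii) and the rank-one observation, the first expression is approximated by a quantity that does not depend on $i$. Averaging over $i$ shows that $Q_{ii}\approx m/\psi_2$.

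The second identity gives

$$\begin{aligned}
p&=\frac1d\sum_iQ_{ii}\,\big(1-z_i^\top P_iAa_i\big),\\
|QA|^2&=\frac1d\sum_iQ_{ii}^2\,\big\|a_i-(P_iA)^\top z_i\big\|^2,\\
|Q|^2&=\frac1d\sum_iQ_{ii}^2\,\big(1+\|P_i^\top z_i\|^2\big).
\end{aligned}$$

Apply Lemma 2(ii) and restore the deleted row. The factors after the powers of $Q_{ii}$ become $1-h$, $|I-BA|^2+|PA|^2$ and $1+|B|^2+|P|^2$, respectively. ∎

### 5.3 Solving the Equations

Take $F=I$ in the first relation of (6) and $F=A^\top$ in the second. We have $QZZ^\top=I-tQ$ and $\kappa\tau(QK)=\psi_1-\kappa=\kappa\zeta^2p+\kappa m$. Together with $p\approx m(1-h)$, this yields

$$\psi_2-tm\approx\psi_1-\kappa\approx h+\kappa m,\qquad h\approx\zeta^2\kappa m\,(1-h).$$

The vector $(\kappa,m,h)$ is tight. Each subsequential limit in law satisfies these equations exactly, with $\kappa,m\ge0$. For such a limit put $c=\kappa m$. The last equation gives $h=H$, and the others give $\kappa=\alpha_1$ and $tm=\alpha_2$. Thus $c$ solves (1). By uniqueness,

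$$\kappa\to\alpha_1,\qquad h\to H,\qquad m\to\frac c{\alpha_1}=\frac{\alpha_2}t,\qquad p\to\frac c{\alpha_1}(1-H). \tag{8}$$

Now differentiate in $t$, writing a dot for the derivative. Since $dH/dc=H(1-H)/c$ and $d\alpha_k/dc=-J/c$, equation (1) gives

$$\dot c=-\frac{c^2}\Gamma,\qquad \dot\alpha_1=\dot\alpha_2=\frac{cJ}\Gamma,\qquad \dot H=-\frac{cH(1-H)}\Gamma .$$

The functions $m$ and $p$ are convex in $t$, so (F5) applies to (8). Using $\dot Q=-Q^2$ and $P^\top P=Q-tQ^2$, we obtain

$$\begin{aligned}
|Q|^2=-\dot m&\to\frac{c^2}{\alpha_1^2}\cdot\frac{J+\alpha_1}\Gamma,&\qquad
|QA|^2=-\dot p&\to\frac{c^2}{\alpha_1^2}\cdot\frac{(1-H)(J+\alpha_1(1-H))}\Gamma,\\
|P|^2=m+t\dot m&\to\frac{cJ}\Gamma,&\qquad
|PA|^2=p+t\dot p&\to\frac{c(1-H)(J+\alpha_2H)}\Gamma .
\end{aligned}$$

Substituting into (7) and (3) gives

$$\|\theta\|^2\to\Theta,\qquad \|\beta-b\|^2+\|\theta\|^2\to\mathsf R,\qquad \langle\beta,b\rangle\to r^2H. \tag{9}$$

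These variables are tame, so the limits hold in $L^1$. With (4), this proves Theorem 1(a). It also follows from (9) that $\|b\|^2\to r^2H^2+T_0$.

## 6 Random Feature Model: Sensitivity to the First Layer

Put $\bar Q=(\alpha_1K+tI)^{-1}$ and $\bar B=\alpha_1\zeta^2A^\top\bar Q$. Using $t/\alpha_1=\alpha_2/c$, we can write

$$\bar B=A^\top(AA^\top+\rho I)^{-1},\qquad \rho=\frac{c+\alpha_2}{\zeta^2c}=\frac{(1-H)(\psi_2-H)}H .$$

Let $F$ be as in Lemma 4. By (6) and (8),

$$\tau(F)=\tau\big(FQ(ZZ^\top+tI)\big)\approx\tau(FQ\bar Q^{-1}).$$

Replacing $F$ by $\bar QF$ gives $\tau(FQ)\approx\tau(F\bar Q)$. The second relation in (6) then becomes

$$\tau(FB^\top)\approx\tau(F\bar B^\top). \tag{10}$$

Apply (10) once for $W$ and once for $W'$. By (3),

$$\langle b,b'\rangle\approx\tau(B'V\bar B^\top)\approx\tau(\bar BV\bar B^\top)=r^2(\ell+\rho\,\partial_\rho\ell)-s^2\,\partial_\rho\ell,$$

where $\ell(\rho)=\tau\big(A^\top A(A^\top A+\rho I)^{-1}\big)=\tau(\bar BA)$.

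By (10) with $F=A^\top$, we have $\ell\approx h\to H$. As $t$ varies, $H$ ranges over an open interval. So does $\rho$, because $d\rho/dH=1-\psi_2/H^2<0$. Since $\ell$ is convex in $\rho$, (F5) gives $\partial_\rho\ell\to-H^2/(\psi_2-H^2)$. Therefore

$$\langle b,b'\rangle\to r^2H^2+T_1. \tag{11}$$

Combining (4), (9) and (11) proves Theorem 1(b).

The same computation identifies the average predictor. Let $\bar b=\bar Bv$. By conditional independence of $b$ and $b'$, and then (2) and (10),

$$\mathbb E\big\|\mathbb E_Wb-\bar b\big\|^2=\mathbb E\langle b-\bar b,\,b'-\bar b\rangle\to0. \tag{12}$$

## 7 Random Feature Model: Distribution Shift

The shift $x_*$ depends on $W$, so we prove an estimate that is uniform over shifts.

**Lemma 6.** *Under (G),*

$$\sup_{\|x_0\|\le\Delta}\Big|R(W,x_0)-R(W,0)-\langle\beta-b,x_0\rangle^2\Big|\approx0 .$$

*Proof.* Put $\eta=Wx_0$, so that $\|\eta\|_\infty\le\Delta$ and $\|\eta\|\le\Delta\|W\|$. Let $D(x)=f_W(x+x_0)-f_W(x)$.

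For the mean of $D$, let $\varphi(e)=\mathbb E\sigma(G_d+e)$. Then $\varphi'(e)=\int\sigma'(g)p_d(g-e)\,dg$. By (G) and (F4), $\varphi'(0)\to\mathbb E\sigma'(G)=\zeta$, and $|\varphi''|\le C$ on $[-\Delta,\Delta]$. Since $\mathbb E_xD=\sum_j\theta_j(\varphi(\eta_j)-\varphi(0))$,

$$\big|\mathbb E_xD-\langle b,x_0\rangle\big|\le C\|\theta\|_\infty\|\eta\|^2+o(1)\|\theta\|\,\|\eta\| .$$

For the variance, consider $\mathbb E(\sigma'(G+e)-\sigma'(G))^2$. By (G) and continuity of translations in $L^2$, it is bounded on $[-\Delta,\Delta]$ and tends to zero with $e$. For every $\delta>0$ it is therefore at most $\delta+C_\delta e^2$ on that interval. Now (F1) and (F4) give

$$\operatorname{Var}_xD\le C\|W\|^2\sum_j\theta_j^2\,(\delta+C_\delta\eta_j^2)\le C\|W\|^2\big(\delta\|\theta\|^2+C_\delta\|\theta\|_\infty^2\|\eta\|^2\big).$$

Lemma 3 says that $\|\theta\|_\infty\to0$, and all the norms in these bounds are tame. Letting $d\to\infty$ and then $\delta\to0$, we get

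$$\sup_{\|x_0\|\le\Delta}\mathbb E_x\big(D-\langle b,x_0\rangle\big)^2\approx0 .$$

Up to this remainder, the error at $x+x_0$ is $[\langle\beta,x\rangle-f_W(x)]+\langle\beta-b,x_0\rangle$. The bracket has mean $-\bar\mu_0\langle\mathbf 1,\theta\rangle$, which tends to zero by Lemma 3. Squaring and integrating in $x$ proves the lemma. ∎

We next check that $0<T_1<T_0$. Positivity of $T_1$ is clear. Substituting $\Gamma=(\alpha_1+J)(\alpha_2+J)-J^2$ and $\alpha_2+J=\psi_2-H^2$ in the definitions gives

$$(\psi_2-H^2)(\mathsf R+s^2)=\psi_2\big[r^2(1-H)^2+s^2+\Theta J/c\big].$$

Since $J>c$, it follows that

$$T_0-T_1=\Theta\left(\frac{\psi_2J}{c\,(\psi_2-H^2)}-1\right)>0 .$$

By (9) and (11), $\|\Pi b\|^2\to T_0$ and $\langle\Pi b,\Pi b'\rangle\to T_1$. Because $x_*$ is orthogonal to $\beta$,

$$\langle\beta-b,x_*\rangle^2=\Delta^2\|\Pi b\|^2\to\Delta^2T_0,\qquad \langle\beta-b',x_*\rangle^2=\Delta^2\frac{\langle\Pi b,\Pi b'\rangle^2}{\|\Pi b\|^2}\to\Delta^2\frac{T_1^2}{T_0}.$$

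Both variables are tame, so these limits hold in $L^1$. Lemma 6, applied to $W$ and to $W'$, proves Theorem 1(c).

## 8 Random Feature Model: Zero Penalty

We return to the uncentered matrix $Z$. Its singular values are $s_k$, for $k\le\min(n,N)$. As before, $z_i$ denotes a centered row.

**Lemma 7.** *Under (G), if $\psi_1\ne\psi_2$, then $\sum_ks_k^{-4}=O_{\mathbb P}(d)$.*

*Proof.* Rows and columns play symmetric roles, so assume $\psi_1>\psi_2$. By (F4), with probability $1-o(1)$ all $|\langle x_i,w_j\rangle|$ are at most $3\sqrt{\log d}$. We may therefore make $\sigma$ constant on each side beyond that range. The new activation is $d^{o(1)}$-Lipschitz. Its coefficients $\bar\mu_0,\bar\mu_1,\bar\mu_*$ have the same limits, and Lemma 2(i) still applies.

Condition on $W$, assuming $\|W\|+\|\Xi_W\|_F\le L$. This event has probability arbitrarily close to one when $L$ is large. Put $\Sigma=d\,\mathbb E_{a_i}z_iz_i^\top$, so that $\|\Sigma\|\le C_L$. Let $Y$ be $Z$ with each row projected orthogonally to $\mathbf 1$. Since $ZZ^\top\succeq YY^\top$, it suffices to bound $\operatorname{tr}\Omega^2$ for $\Omega=(YY^\top)^{-1}$.

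The distance from row $i$ of $Y$ to the span of the other rows is $\delta_i=\|\Pi_iz_i\|$. Here $\Pi_i$ is a projection of rank at least $N-n$ that is independent of $a_i$. Lemma 2(i) gives

$$\mathbb E_{a_i}\delta_i^2=\tau(\Pi_i\Sigma)\ge\psi_1-\psi_2-o(1).$$

Also, $\delta_i$ is $Ld^{o(1)}$-Lipschitz in $a_i$. By (F1) and a union bound, the event $\mathcal G=\{\min_i\delta_i^2\ge(\psi_1-\psi_2)/2\}$ has probability $1-o(1)$. On $\mathcal G$, the matrix $\Omega$ exists and $\Omega_{ii}=\delta_i^{-2}\le C$.

Let $Y_i$ be $Y$ without row $i$, and let $\Omega_i=(Y_iY_i^\top)^{-1}$. Removing a row only increases the other distances. So $\mathcal G$ implies $\operatorname{tr}\Omega_i\le Cn$, and the latter event is independent of $a_i$. Block inversion gives

$$\|\Omega e_i\|^2=\Omega_{ii}^2\big(1+\|\Omega_iY_iz_i\|^2\big),\qquad\text{and}\qquad\mathbb E_{a_i}\|\Omega_iY_iz_i\|^2\le\|\Sigma\|\,\tau(\Omega_i).$$

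Thus $\mathbb E[\mathbf 1_{\mathcal G}\operatorname{tr}\Omega^2\mid W]\le C_Ld$, and Markov's inequality completes the proof. ∎

Write $\theta(t)=Pv$ for $t>0$, and $\theta(0)=Z^+v$. We have

$$\|Z^+-P\|_F^2=\sum_k\frac{t^2}{s_k^2(s_k^2+t)^2}\le\frac t4\sum_ks_k^{-4}.$$

By (2) and Lemma 7, $\|\theta(0)-\theta(t)\|\to0$ in probability as $d\to\infty$ and then $t\to0$.

The variables $\|W\|$, $\|\Xi\|$ and $\|\phi\|$ are tight, and the limiting constants are continuous at $t=0$. Hence (9), (11) and the vanishing of $\|\theta\|_\infty$, $\|\Xi\theta\|$ and $\langle\phi,\theta\rangle$ all pass to $\theta(0)$, in probability. The other term in (5) tends to zero by (2), because $\|ZZ^+\|\le1$. The proofs of (4), Lemma 6 and part (c) use only these facts about $\theta$. This completes the proof of Theorem 1. ∎

## 9 Discussion: Implications for Underspecification

The proof shows where the two predictors differ. By (12), their linear parts share the component $\bar b$, which is an ordinary ridge estimator determined by the data. Each also has a component of limiting squared length $T_0-T_1$ that depends on its own first layer. These two components are asymptotically orthogonal. The test risk sees only their common length, while a shift sees their directions. The fraction of the damage that transfers to the independent predictor is $(T_1/T_0)^2$.

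Lemma 6 also shows that $x_*$ is asymptotically the worst shift of size $\Delta$ orthogonal to $\beta$. Without that constraint, the worst risk tends to $\mathsf R+\Delta^2(\mathsf R-\Theta)$.

Mei and Montanari (2019, Remark 1) conjectured that the limits $\lambda\to0$ and $d\to\infty$ commute. Section 8 verifies this in probability for the present model, without any claim of priority. We do not claim convergence of expectations at exactly $\lambda=0$. The excluded case $\lambda=0$, $\psi_1=\psi_2$ is the pole of the formulas.

## Appendix: Agreement with the Original Formulas

Script letters below, together with $\nu_k$, $\chi$, $q$ and $g$, are the functions in Appendix E of D'Amour et al. The proof of Theorem 1 does not use this appendix.

At spectral parameter $\mathrm i\sqrt t$, their fixed-point equations are solved by $\nu_k=\mathrm i\alpha_k/\sqrt t$. This solution is analytic in $t>0$ and is asymptotic to $\mathrm i\psi_k/\sqrt t$ for large $t$, so it is the intended Stieltjes transform branch. Hence $\chi=\nu_1\nu_2=-c$ and $\mathscr H=H$.

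Put $\gamma=1+\zeta^2c=1/(1-H)$. Expanding their polynomials at $\chi=-c$ gives

$$\begin{aligned}
\mathscr E_0&=\mathscr G_0=-\mathscr D_0=-\gamma^3\Gamma,\\
\mathscr E_1&=-\gamma^2\psi_2\big(J+\alpha_1(1-H)\big),&\mathscr E_2&=-\gamma^3\big(\psi_2(J+\alpha_1)-\Gamma\big),\\
\mathscr G_1&=-\gamma^2c\,(J+\alpha_2H),&\mathscr G_2&=-\gamma^3cJ,\\
\zeta^2\mathscr D_1&=\gamma\big(\mathscr E_1-\mathscr G_1-(1-2H)\mathscr E_0\big),&\zeta^2\mathscr D_2&=\mathscr G_2-\mathscr E_2 .
\end{aligned}$$

It follows that

$$\mathsf R=\frac{r^2\mathscr E_1+s^2\mathscr E_2}{\mathscr E_0},\qquad \Theta=\frac{r^2\mathscr G_1+s^2\mathscr G_2}{\mathscr G_0},\qquad T_0=r^2\mathscr T_0+s^2\frac{\zeta^2\mathscr D_2}{\mathscr D_0}.$$

At $\lambda=0$, their $q$ equals $\alpha_2/c$, so $\rho=(1+q)/\zeta^2$. Letting $\lambda\to0$ in (12) gives their formula for the conditional mean of $W^\top\theta$. Their Stieltjes transform satisfies $g(-\rho)=(1-H)/\rho$, and hence

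$$\mathscr L=H^2+\frac{H^2(1-H)^2}{\psi_2-H^2}.$$

For $s=0$ this gives $T_1=r^2\mathscr T_1$, and Theorem 1(b) reads

$$S\to2r^2\left\{\frac{\zeta^2\mathscr D_1}{(\chi\zeta^2-1)\mathscr D_0}-\mathscr L+\frac{\mathscr G_1}{\mathscr G_0}\right\}.$$

This is their sensitivity formula. The two increments in Theorem 1(c) become $\Delta^2r^2\mathscr T_0$ and $\Delta^2r^2\mathscr T_1^2/\mathscr T_0$, which are their shift formulas.

Four points in the printed text need the following reading.

- The risk formula excludes the test noise $s^2$, as our definition does.
- The square root in $g$ must be chosen so that $g$ is positive on the negative axis.
- The numerator of $T(W,W_0)$ must be squared, as it is in their subsequent computation.
- The final formulas for $T$ absorb the factor $\mu_1^2$, and the one for independent weights takes $r=1$.
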